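# Probing with k Classes Takes Exactly k − 1 Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Probing reduction turns one round of binary classification into a two-class probability estimator whose regret is linear in the regret $\epsilon$ of the classifiers. We ask how many rounds a nearly linear guarantee requires with $k$ classes, and show that the answer is exactly $k-1$. A new reduction, "Peeling", uses $k-1$ rounds and has regret $O_k(\epsilon\log^2(1/\epsilon))$ for every bounded proper loss. It therefore handles every bounded decision problem, however many actions it has. Conversely, there is a single strictly proper loss on which every black-box reduction with fewer rounds is worse by a power of $1/\epsilon$.

## 1 Introduction

**Background.** Langford and Zadrozny [10] estimate a probability by asking classifiers which of many bets are worth taking. Their reduction, Probing, transfers regret linearly, and all of its classifiers can be trained at once. With two classes, these properties extend from squared error to other bounded proper losses, because each such loss is a mixture of bets [13, 15].

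**The Problem.** For $k$ classes, they suggest running $k-1$ copies of Probing side by side. This works for squared error. For a general bounded loss, it only turns binary regret $\epsilon$ into regret $O(\sqrt\epsilon)$. One could try bets tailored to the loss, or let later bets depend on earlier answers. How many rounds of betting does it take to recover a nearly linear guarantee?

The direct approach is to probe repeatedly around the current estimate. After $r$ rounds it gives regret about $\epsilon^{1-2^{-r}}$, so it needs more rounds as $\epsilon$ shrinks. It is not evident that any fixed number suffices.

**Solution Sketch.** Peeling does not try to locate the probability vector to within $\epsilon$. It covers the simplex by cells within which all forecasts are about equally good, and uses bets to eliminate cells. Each cell has a set of nearly optimal loss vectors. Initially, the $(k-1)$-dimensional volumes of these sets have a bounded sum. One round turns a bound on the sum of $j$-dimensional volumes into a bound on the sum of $(j-1)$-dimensional volumes. After $k-1$ rounds, only a few neighboring cells remain. A matching construction lets an adversary waste a round at the price of one dimension.

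Table 1 summarizes the results. Here $\alpha_k(r)$ is the supremum of the $\alpha\le1$ with the following property: for every bounded proper loss and all small enough $\epsilon$, some $r$-round reduction turns binary regret at most $\epsilon$ into regret at most $\epsilon^\alpha$.

| Rounds and classes | $\alpha_k(r)$ |
|---|---|
| $r\ge k-1$ | $1$ |
| $1\le r\le k-2$ | between $1-2^{-r}$ and $1-3^{-r}$ |
| $r=1,\ k=3$ | $2/3$ |
| $r=1,\ k\ge4$ | $1/2$ |

Table 1: The best regret exponent.

## 2 Related Work

**Mixtures of Bets.** Williamson, Vernet and Reid [16] show that the mixture representation of binary proper losses does not extend to more classes. This blocks the usual analysis of Probing, but does not say what other reductions can achieve. Bao and Takatsu [2] prove a square-root barrier for converting proper-loss regret into distance between probability vectors. Peeling does not make that conversion.

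**Codes and Tournaments.** Sensitive error-correcting output codes [9] solve cost-sensitive problems in one round, with a square root in the bound. The closest earlier result is the filter tree of Beygelzimer, Langford and Ravikumar [5], which removes the square root by adaptivity. For $n$ actions, it uses $\lceil\log_2 n\rceil$ rounds and has regret ratio $n/2$. Both quantities diverge when the actions are increasingly precise forecasts. Our number of rounds and our regret bound are independent of the number of actions. The practical cost of adaptivity is discussed in [4].

**Convex Geometry.** Our cells are a version of economic cap coverings [3] and their ellipsoidal form [1], built from the log-partition function studied by Bubeck and Eldan [6]. Paes Leme and Schneider [12] used volumes of every dimension as potentials in a search problem. They measure the set of possible hidden vectors, whereas we sum over sets of nearly optimal actions. The lower bound uses Hartman's observation [7] that differences of convex functions are closed under composition.

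We next describe the reduction, then analyze it, and then show what happens with fewer rounds.

## 3 The Peeling Reduction

Examples $(x,y)$ are drawn from a distribution $D$ on $\mathcal X\times\{1,\dots,k\}$. Let $d=k-1$. We record a label distribution by its first $d$ coordinates, so the simplex $\Delta$ lies in the unit ball of $\mathbb R^d$. Let $p(x)\in\Delta$ be the distribution of $y$ given $x$. Identify $a\in\mathbb R^k$ with the affine function
$$a(p)=a_k+\sum_{i\le d}(a_i-a_k)p_i,$$
which equals $E_{y\sim p}\,a_y$ on $\Delta$. Throughout, $C$ denotes a positive constant that depends only on $k$ and may change between occurrences.

A *bounded proper loss* assigns a vector $L_q\in[0,1]^k$ to each forecast $q\in\Delta$, so that
$$\operatorname{reg}(q,p)=L_q(p)-L_p(p)\ge0\qquad\text{for all }p,q\in\Delta.$$
It is *strictly* proper if equality forces $q=p$. Any decision problem with costs in $[0,1]$ and attained optima gives a bounded proper loss: let $L_q$ be the cost vector of a best action under $q$. The regret of an estimator is $\operatorname{Reg}(\hat p)=E_x\operatorname{reg}(\hat p(x),p(x))$.

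**Bets and Rounds.** A *bet* is a payoff vector $b\in[-1,1]^k$. In round $t$, a reduction chooses for each $x$ a distribution $\mu_t$ over bets. It draws $b\sim\mu_t$ and turns $(x,y)$ into a binary example with features $(x,b)$, label $I(b_y>0)$ and importance weight $|b_y|$. The learner returns an arbitrary classifier $c_t(x,b)\in\{0,1\}$. Since the bet is a feature, one round can contain any number of parallel binary problems.

In an *$r$-round reduction*, $\mu_t$ is determined by $x$ and the earlier answers at $x$. The estimate $\hat p(x)$ is determined by $x$ and the answers at $x$ from all $r$ rounds. Thus labels reach the estimator only through the classifiers.

If the label distribution at $x$ were $q$, the importance weighted regret of $c_t$ at $x$ would be
$$R_t(q)=E_{b\sim\mu_t}\big[\,b(q)_+-c_t(x,b)\,b(q)\,\big],$$
where $s_+=\max(s,0)$. A wrong answer costs $|b(q)|$, and a right answer costs nothing. The *total binary regret* is $\sum_t E_xR_t(p(x))$.

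**Basic Observations.** Peeling uses *threshold bets* $b(p)=(\theta\cdot p-\tau)/2$, with $\theta$ a unit vector and $|\tau|\le1$. Suppose $|\theta\cdot(u-u')|=W$ and $\tau$ lies in the middle third of the interval between $\theta\cdot u$ and $\theta\cdot u'$. Then
$$\text{either answer has regret at least }W/6\text{ under one of }u,u'.\tag{1}$$

The function $R_t$ can be computed without labels, so we can predict by minimizing it. For $k=2$ and uniform thresholds in $[0,1]$, its minimizer is the fraction of classifiers answering 1. This recovers Probing's sorting rule.

**Cells.** Fix a precision $\delta\le1/2$ that is a power of two. The *scales* are $h=1,\frac12,\dots,\delta$. Define
$$K=\overline{\operatorname{conv}}\{L_q:q\in\Delta\}+[0,1]^k,\qquad \Phi(z)=\log\int_K e^{-a(z)/h}\,da\quad(z\in\mathbb R^d).$$
At scale $h$, write
$$H(z)=\nabla^2\Phi(z),\qquad \|v\|_z^2=v^\top H(z)v,\qquad \mathcal E(z,s)=\{w:\|w-z\|_z\le s\}.$$
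Let $H(z)$ have eigenvalues $\lambda_1^2\ge\dots\ge\lambda_d^2$, with $\lambda_i>0$, and orthonormal eigenvectors $\theta_1,\dots,\theta_d$. Put
$$V_j(z)=h^j\lambda_1\cdots\lambda_j,\qquad V_0(z)=1.$$
Informally, the numbers $h\lambda_i$ are the widths of the set of loss vectors that are $h$-optimal at $z$.

Let $\eta=1/(2^{k+2}k^2)$. Choose a maximal set $P_h\subset\Delta$ for which the ellipsoids $\mathcal E(z,\eta/5)$ are disjoint. The *cell* of $z\in P_h$ is $\mathcal E(z,\eta)$.

**The Algorithm.** Let $W_{\min}=\eta\delta/(2\sqrt d)$ and
$$\Lambda=\{n2^{-m}: n,m\in\mathbb Z,\ |n|\le6(d+2),\ 0\le m\le\log_2(6/W_{\min})\}.$$
The *ladder* of $z$ lists the threshold bets with direction $\theta_i$ and threshold $\theta_i\cdot z+s$, for $i\le d$ and $s\in\Lambda$. Thresholds outside $[-1,1]$ are omitted. With the constant $M$ of Lemma 4 below, set
$$Z=Md\,|\Lambda|\,(1+\log_2(1/\delta))\le C\log^2(1/\delta),\qquad \beta=\frac{\eta}{12kZ}.$$

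**Algorithm 1: Peeling-Learner** (classifier learner $A$, dataset $S$)

1. For each example and each scale $h$, let $Q_h=P_h$.
2. For $t=1$ to $d$, with $j=d-t+1$:
   - (a) For each example, form $\mu_t$ as follows. For every $h$ and $z\in Q_h$, add probability $V_j(z)/Z$ to each bet in the ladder of $z$. Put the remaining probability on the zero bet.
   - (b) Let $c_t$ be the output of $A$ on the resulting binary examples.
   - (c) For each example and each $h$, let $U_h=\{q\in\Delta:R_t(q)\le\beta h\}$. Delete from $Q_h$ every point whose cell misses $U_h$.
3. Return $c_1,\dots,c_d$.

**Algorithm 2: Peeling-Predictor** (classifiers $c_1,\dots,c_d$, input $x$)

1. Replay steps 1, 2(a) and 2(c) at $x$. None of them uses a label.
2. Return a minimizer $\hat p(x)\in\Delta$ of $R_1+\dots+R_d$.

The analysis will show that the probabilities added in step 2(a) sum to at most one.

## 4 Analysis of the Peeling Reduction

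**Theorem 1** *(Peeling Regret Transformation). For every bounded proper loss, every $D$, and all classifiers with total binary regret at most $\epsilon$, the $k-1$ rounds of Peeling give*
$$\operatorname{Reg}(\hat p)\le C\big(\epsilon\log^2(1/\delta)+\delta\big).$$

The constant is the same for all losses, and no smoothness or margin condition is assumed. The classifiers may distribute their errors over inputs, bets and rounds in any way. The algorithm does not need to know $\epsilon$. Taking $\delta$ of order $\epsilon$ gives the bound in the abstract.

We use three known facts.

- **(F1)** The log-Laplace transform of a convex body is self-concordant [6, Section 4]. Affine substitutions preserve this, so $|\nabla^3\Phi(z)[v,v,v]|\le2\|v\|_z^3$.
- **(F2)** For such a function, $\|w-z\|_z\le s<1$ implies $(1-s)^2H(z)\preceq H(w)\preceq(1-s)^{-2}H(z)$ [11, Theorem 2.1.1].
- **(F3)** Let $\ell$ be linear. Under the density proportional to $e^{-\ell/h}$ on a convex body in $\mathbb R^k$, the mean of $\ell$ exceeds its minimum by at most $kh$ [8].

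### 4.1 Geometry of the cells

**Lemma 2.** *At every scale $h$:*

1. *$H\succ0$, $|\partial_i\Phi|\le2/h$ and $\lambda_1\le2\sqrt d/h$.*
2. *If $p,q\in\Delta\cap\mathcal E(z,1/6)$, then $\operatorname{reg}(q,p)\le(4k+2)h$.*
3. *$P_h$ is finite, its cells cover $\Delta$, and no point lies in more than $C$ of the ellipsoids $\mathcal E(z,1/2)$, $z\in P_h$.*

**Proof:** Draw $a$ from the density proportional to $e^{-a(z)/h}$ on $K$, and call its mean $\bar a_z$. The random vector $((a_k-a_i)/h)_{i\le d}$ has mean $\nabla\Phi(z)$ and covariance $H(z)$. Since $K\subset[0,2]^k$ has nonempty interior, part 1 follows.

For part 2, let $\underline L(w)=\min_{a\in K}a(w)$, which equals $L_w(w)$ on $\Delta$. For $w\in\mathcal E(z,1/2)$,
$$\bar a_z(w)-\underline L(w)=[\bar a_z(z)-\bar a_w(z)]+h\,(\nabla\Phi(w)-\nabla\Phi(z))\cdot(w-z)+[\bar a_w(w)-\underline L(w)].$$
Each bracket is at most $kh$ by (F3). The middle term is at most $4h\|w-z\|_z^2\le h$ by (F2). Apply this bound at $p$ and at $w=2q-p$, both of which lie in $\mathcal E(z,1/2)$:
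$$\begin{aligned}\operatorname{reg}(q,p)&=2\underline L(q)-L_q(w)-\underline L(p)\\&\le\bar a_z(w)+\bar a_z(p)-\underline L(w)-\underline L(p)\le(4k+2)h.\end{aligned}$$

For part 3, finiteness follows from the bound on $\lambda_1$. Given $p\in\Delta$, maximality gives $z\in P_h$ such that $\mathcal E(p,\eta/5)$ meets $\mathcal E(z,\eta/5)$. Comparing both norms with the norm at a common point gives $\|\cdot\|_z\le4\|\cdot\|_p$. Hence $\|p-z\|_z\le\eta$.

Finally, if $w\in\mathcal E(z,1/2)$, then $\|z-w\|_w\le1$, and $\mathcal E(z,\eta/5)$ contains the $\|\cdot\|_w$-ball of radius $\eta/10$ about $z$. These balls are disjoint, so there are at most $(1+10/\eta)^d$ such $z$. ∎

For $J\subset\{1,\dots,d\}$, let $\mathbb R^J$ be the corresponding coordinate subspace and $H_J$ the corresponding principal submatrix. An empty determinant equals 1.

**Lemma 3.** *There is a constant $M_0$, depending only on $k$, such that every flat $\Pi=u+\mathbb R^J$ satisfies*
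$$\sum_{z\in P_h:\ \mathcal E(z,1/4)\cap\Pi\ne\emptyset}h^{|J|}\sqrt{\det H_J(z)}\le M_0.$$
*In particular, $\sum_{z\in P_h}V_d(z)\le M_0$.*

**Proof:** For $J=\emptyset$, this is the overlap bound of Lemma 2. Otherwise, the gradient of $\Phi|_\Pi$ is an injection into $[-2/h,2/h]^J$ with Jacobian $\det H_J$. Therefore
$$\int_\Pi\det H_J\le(4/h)^{|J|}.$$
For each $z$ in the sum, $\Pi\cap\mathcal E(z,1/2)$ contains a translate of $\{v\in\mathbb R^J:\|v\|_z\le1/4\}$. This set has volume at least $1/(C\sqrt{\det H_J(z)})$. On it, $\det H_J\ge4^{-d}\det H_J(z)$ by (F2). It thus contributes at least $\sqrt{\det H_J(z)}/C$ to the integral. Sum over $z$ and use the overlap bound. ∎

### 4.2 One round removes one dimension

**Lemma 4.** *Let $M=4^dM_0+1$. Fix a scale $h$, a set $Q\subset P_h$, an index $1\le j\le d$ and any $Z>0$. Suppose a round adds probability $V_j(z)/Z$ to each bet in the ladder of each $z\in Q$, possibly along with other bets. Let $R$ be its regret function, and put*
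$$U=\Big\{q\in\Delta:R(q)\le\frac{\eta h}{12kZ}\Big\},\qquad Q'=\{z\in Q:\mathcal E(z,\eta)\cap U\ne\emptyset\}.$$
*Whatever the answers,*
$$\sum_{z\in Q'}V_{j-1}(z)\le M.$$
*If $j=1$, then also $U\subset\mathcal E(z,1/6)$ for every $z\in Q'$.*

**Proof:** We may assume that the compact set $U$ is nonempty. Choose $u_0,\dots,u_m\in U$ spanning a simplex of maximum volume in the affine hull of $U$, where $m\le d$. By maximality, each $q\in U$ equals $u_0+\sum_{l\ge1}\gamma_l(u_l-u_0)$ with all $|\gamma_l|\le1$.

For $z\in Q'$, put $W_i=\max_l|\theta_i\cdot(u_l-u_0)|$, using the axes of $z$. Since the cell of $z$ meets $U$,
$$|\theta_i\cdot(q-u_0)|\le dW_i\quad(q\in U),\qquad |\theta_i\cdot(z-u_0)|\le dW_i+\eta/\lambda_i.\tag{2}$$
Call $z$ *wide* if $W_i\ge\eta/\lambda_{\max(i,j)}$ for some $i$, and *narrow* otherwise. We charge wide points to the regret of the classifiers and count narrow points using Lemma 3.

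*Wide points.* Take such an $i$, and an $l$ attaining $W=W_i$. Then
$$W\ge\eta/\lambda_i,\qquad W\ge\eta/\lambda_j,\qquad W_{\min}\le W\le2.$$
By (2), the interval between $\theta_i\cdot(u_0-z)$ and $\theta_i\cdot(u_l-z)$ lies within $[-(d+2)W,(d+2)W]$. Its middle third contains a multiple of the power of two in $(W/6,W/3]$, and that multiple belongs to $\Lambda$.

By (1), the answer to some bet in the ladder of $z$ has regret at least $\eta/(6\lambda_j)$ under $u_0$ or $u_l$. Since $V_j/\lambda_j=hV_{j-1}$,
$$\frac{\eta h}{6Z}\sum_{z\text{ wide}}V_{j-1}(z)\le\sum_{l=0}^mR(u_l)\le\frac{\eta h}{12Z}.$$
Thus
$$\sum_{z\text{ wide}}V_{j-1}(z)\le\tfrac12.\tag{3}$$

*The case $j=1$.* Since $V_0=1$, (3) shows that no point is wide. For $z\in Q'$ and $q\in U$, (2) now gives
$$\|q-z\|_z\le\sqrt d\,(2d+1)\eta\le1/6.$$
Lemma 3 with $\Pi=\{u_0\}$ gives $|Q'|\le M_0$. This proves both claims for $j=1$.

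*Narrow points, for $j\ge2$.* By (2),
$$|\theta_i\cdot(z-u_0)|\le k\eta/\lambda_{\max(i,j)}\qquad\text{for all }i.$$
Let $\Theta$ be the matrix with rows $\theta_1,\dots,\theta_{j-1}$. By Cauchy–Binet, some set $J$ of $j-1$ columns gives a square submatrix $\Theta_J$ with $|\det\Theta_J|\ge2^{-d/2}$. Its singular values are at most 1, so each is at least $2^{-d/2}$. Hence some $v\in\mathbb R^J$ satisfies
$$\Theta v=\Theta(z-u_0),\qquad |v|\le2^{d/2}\sqrt d\,k\eta/\lambda_j.$$
The vector $u_0+v-z$ is orthogonal to $\theta_i$ for $i<j$. For $i\ge j$, we have $\lambda_i\le\lambda_j$, so
$$\lambda_i|\theta_i\cdot(u_0+v-z)|\le k\eta\,(1+2^{d/2}\sqrt d).$$
It follows that $\|u_0+v-z\|_z\le2^kk^2\eta=1/4$. In other words, $\mathcal E(z,1/4)$ meets the flat $u_0+\mathbb R^J$. Moreover,
$$H_J(z)\succeq\Theta_J^\top\operatorname{diag}(\lambda_1^2,\dots,\lambda_{j-1}^2)\,\Theta_J,$$
which gives $V_{j-1}(z)\le2^{d/2}h^{j-1}\sqrt{\det H_J(z)}$.

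There are at most $2^d$ coordinate flats through $u_0$. By Lemma 3, the narrow points contribute at most $4^dM_0$ in total. Adding (3) completes the proof. ∎

**Proof of Theorem 1:** By Lemmas 3 and 4 and induction, every scale satisfies $\sum_{z\in Q_h}V_{d-t}(z)\le M$ after $t$ rounds. The definition of $Z$ therefore makes step 2(a) valid.

Fix $x$, and write $p=p(x)$ and $R=\sum_tR_t$. If $R(p)>\beta$, then $\operatorname{reg}(\hat p,p)\le1\le R(p)/\beta$. Otherwise, let $h$ be the smallest scale with $R(p)\le\beta h$, so that $h\le\delta+2R(p)/\beta$.

Since $R(\hat p)\le R(p)$, both $p$ and $\hat p$ lie in $U_h$ in every round. A point $z\in P_h$ whose cell contains $p$ is therefore never deleted. The last round has $j=1$, so Lemma 4 gives $p,\hat p\in\mathcal E(z,1/6)$, and Lemma 2 applies. In both cases,
$$\operatorname{reg}(\hat p,p)\le(4k+2)\big(\delta+2R(p)/\beta\big).$$
Take the expectation over $x$ and use $1/\beta\le C\log^2(1/\delta)$. ∎

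## 5 Results for Fewer Rounds

**Theorem 5** *(Every Round Is Needed). For each $k\ge3$, there is a bounded strictly proper loss with the following property. For every $1\le r\le k-2$, every sufficiently small $\epsilon$ and every $r$-round reduction, there are a distribution $D$ and classifiers with total binary regret at most $\epsilon$ such that*
$$\operatorname{Reg}(\hat p)\ge\frac{\epsilon^{\,1-3^{-r}}}{C\log^3(1/\epsilon)}.$$

The reduction may depend on the loss and on $\epsilon$, and may use arbitrary bets and unlimited computation. The distribution $D$ is supported on a single $x$.

The adversary will give answers that are nearly optimal under two label distributions $p^+$ and $p^-$, with midpoint $p^0$. Writing $\underline L(p)=L_p(p)$, every forecast $q$ satisfies
$$\operatorname{reg}(q,p^+)+\operatorname{reg}(q,p^-)\ge2\underline L(p^0)-\underline L(p^+)-\underline L(p^-).\tag{4}$$
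To hide $p^0$, we use curves that have bounded total turning but are rarely close to any given hyperplane.

**Lemma 6.** *Let $\omega=1/(36\sqrt d)$. For $1\le n\le d$ and $N\ge2$, there are $g_1,\dots,g_N\in\mathbb R^n$ with $\sum_l|g_l|\le N$ such that the points $\xi_i=\sum_{l\le i}(i-l+1)g_l$ satisfy*
$$\#\{i\le N:|\theta\cdot\xi_i-\gamma_1i-\gamma_0|\le\omega\}\le C\log N$$
*for every unit vector $\theta$ and all real $\gamma_0,\gamma_1$.*

**Proof:** Draw the $g_l$ independently from $\mathcal N(0,\sigma^2\mathrm{Id})$, with $\sigma=1/(2\sqrt d)$. By Markov's inequality, $\sum_l|g_l|\le N$ with probability at least $1/2$.

Fix a triple $(\theta,\gamma_0,\gamma_1)$. Call $i$ a *hit* if the displayed absolute value is at most $2\omega$. Given $g_1,\dots,g_i$, with $i\ge0$, the variable $\theta\cdot\xi_{i+s}$ is Gaussian with variance at least $\sigma^2s^3/3$. So $i+s$ is a hit with conditional probability at most $3\omega/(\sigma s^{3/2})$. These bounds sum over $s\ge1$ to at most $9\omega/\sigma=1/2$. Conditioning on successive hits, the probability of at least $m$ hits is at most $2^{-m}$.

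When $\sum_l|g_l|\le N$, all $|\xi_i|\le N^2$. A triple with two or more indices within $\omega$ must then have $|\gamma_1|\le3N^2$ and $|\gamma_0|\le4N^3$. Cover this range by a fixed net of $N^C$ triples, with mesh $\omega/(3N^2)$ in each component. Every index within $\omega$ for a triple is a hit for its neighbor in the net. A union bound, with $m$ a large enough multiple of $\log N$, fails with probability below $1/2$. ∎

**Proof of Theorem 5:**

*The hidden points.* Fix $r\le d-1$ and an integer $m\ge1$. Let $\kappa=\min\{\omega/4,1/(8k^2)\}$. For $0\le t\le r$, put
$$N_t=2^{m3^{r-t}},\qquad \rho_t=\kappa^{t+1}N_t/N_0.$$
Then $\rho_t=\kappa\rho_{t-1}/N_t^2$ for $t\ge1$. For $1\le t\le r$, fix $g^t_l$ and $\xi^t_i$ from Lemma 6, with $N=N_t$ and $n=d-t$. Define
$$v_t(i)=\rho_{t-1}\big(0,\dots,0,\ i/N_t,\ \xi_i^t/N_t^2\big)\in\mathbb R^d,$$
with $t-1$ leading zeros.

Let $o$ be the uniform label distribution and $e_d$ the last coordinate vector. Indices $i_t\in\{1,\dots,N_t\}$ determine
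$$q_t=o+\sum_{s\le t}v_s(i_s),\qquad p^\pm=q_r\pm\rho_re_d.$$
Since $|v_s(i)|\le2\rho_{s-1}$, for every $0\le t\le r$,
$$p^\pm-q_t\text{ vanishes in its first }t\text{ coordinates and has norm at most }4\rho_t.\tag{5}$$
The case $t=0$ shows that $p^\pm$ give every label probability at least $1/(2k)$.

*The loss.* The following curve passes through all the points $v_t(i)$, and its $t$th coordinate equals its parameter:
$$\Gamma_t(s)=\Big(0,\dots,0,\ s,\ \frac1{N_t}\sum_{l=1}^{N_t}g^t_l\,\big(s-\rho_{t-1}(l-1)/N_t\big)_+\Big).$$
Let $T_t(w)=w-\Gamma_t(w_t)$, and let $\psi(p)$ be the last coordinate of $T_r\circ\dots\circ T_1(p-o)$. At $p=q_r+se_d$, the maps subtract $v_1(i_1),\dots,v_r(i_r)$ in turn. Hence, for every choice of indices,
$$\psi(q_r+se_d)=s.$$

Say that a function has *size* at most $s$ if it equals $G_1-G_2$ for convex functions whose Lipschitz constants sum to at most $s$. Size is subadditive, absolutely homogeneous and unaffected by adding constants. Taking the positive part at most doubles it, because
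$$(G_1-G_2)_+=\max(G_1,G_2)-G_2.$$
Since $\sum_l|g_l^t|\le N_t$, applying $T_t$ at most triples the largest size of a coordinate. Thus $\psi=G_1-G_2$ has size at most $3^r$. The function
$$G_{r,m}=\max(G_1,G_2)=\tfrac12(G_1+G_2+|\psi|)$$
is convex and $3^r$-Lipschitz. By convexity of $G_1+G_2$, every choice of indices satisfies
$$G_{r,m}(p^+)+G_{r,m}(p^-)-2G_{r,m}(q_r)\ge\rho_r.\tag{6}$$

Combine these functions into the strictly convex function
$$F(p)=|p|^2+\sum_{r=1}^{k-2}\sum_{m\ge1}m^{-2}\big(G_{r,m}(p)-G_{r,m}(o)\big).$$
Its values and subgradients are bounded on $\Delta$. Following Savage [14], choose a subgradient $F'(q)$ at each $q$ and put
$$L_q(p)=\tfrac12-\big(F(q)+F'(q)\cdot(p-q)\big)/C_0.$$
For large enough $C_0=C_0(k)$, this is a bounded strictly proper loss with $\underline L=\frac12-F/C_0$.

*The classifiers.* In round $t$, the adversary sees $\mu_t$, chooses $i_t$, and answers $c_t(x,b)=I(b(q_t)>0)$.

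Let $\theta$ consist of the last $d-t$ coordinates of the gradient of $b$, so $|\theta|\le2\sqrt d$. By (5), whatever the later indices, this answer has regret at most $4|\theta|\rho_t$ under $p^\pm$. Its regret is zero unless
$$\theta\ne0\quad\text{and}\quad|b(q_{t-1}+v_t(i_t))|\le4|\theta|\rho_t.$$
Dividing by $|\theta|\rho_{t-1}/N_t^2$ gives the condition of Lemma 6, with tolerance $4\kappa\le\omega$. For each bet, it therefore holds for at most $C\log N_t$ values of $i_t$. By averaging, the adversary can choose $i_t$ so that
$$R_t(p^\pm)\le C\rho_t\frac{\log N_t}{N_t}\le\frac{Cm}{N_0}$$
for both signs and all later indices. The total binary regret is thus at most $C_1m/N_0$, for some $C_1=C_1(k)$.

*Conclusion.* The answers do not depend on the sign, so neither does $\hat p$. By (4) and (6), one of the signs gives
$$\operatorname{reg}(\hat p,p^\pm)\ge\frac{\rho_r}{2C_0m^2}\ge\frac{N_0^{-(1-3^{-r})}}{Cm^2}.$$
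Take the least $m$ with $C_1m/N_0\le\epsilon$. For small $\epsilon$, we have $m\le C\log(1/\epsilon)$, and minimality gives $1/N_0\ge\epsilon/(Cm)$. Substituting proves the theorem. ∎

The argument also covers randomized reductions, with both regrets measured in expectation. Draw the $i_t$ independently and uniformly, so that $\mu_t$ is independent of $i_t$, and then fix the indices by averaging.

### 5.1 The remaining entries of Table 1

Theorems 1 and 5 show that $\alpha_k(r)=1$ exactly when $r\ge k-1$. The next proposition completes the table.

**Proposition 7.** *We have $\alpha_k(r)\ge1-2^{-r}$ for all $k$ and $r$. Moreover, $\alpha_3(1)=2/3$, and $\alpha_k(1)=1/2$ for $k\ge4$.*

So the side-by-side scheme of [10] has the best possible one-round exponent for four or more classes. The hard loss in that case is a familiar one: squared error with an option to abstain.

**Proof:** *Repeated probing.* For each scale $h$ and coordinate $i$, keep an interval $B$, initially $[0,1]$. There are $n\le C\log(1/\delta)$ such pairs. Each round picks a pair uniformly and bets on coordinate $i$ with a uniform threshold in $B$, using the zero bet if $B$ is empty. Afterwards, intersect each $B$ with $\{q_i:q\in\Delta,\ R_t(q)\le h/n\}$.

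By (1), the new length $W$ satisfies $W^2\le36h|B|$. After $r$ rounds, $|B|\le36h^{1-2^{-r}}$. Predict by minimizing $\sum_tR_t$, and select a scale as in the proof of Theorem 1. Properness gives
$$\operatorname{reg}(q,p)\le(L_q-L_p)(p)-(L_q-L_p)(q)\le C|p-q|.$$
Jensen's inequality then yields $\operatorname{Reg}(\hat p)\le C(n\epsilon+\delta)^{1-2^{-r}}$.

*Three classes.* We claim that $\sum_{z\in P_h}V_1(z)\le Ch^{-1/2}$. Points with $h\lambda_2\ge\sqrt h$ have $V_1\le V_2/\sqrt h$, so Lemma 3 bounds their contribution.

For any other point, $\mathcal E(z,1/4)$ contains the segment with endpoints $z\pm(\sqrt h/4)\theta_2$. Choose a coordinate $l$ with $|\theta_1\cdot e_l|\ge1/\sqrt2$. The other coordinate varies by at least $\sqrt h/4$ along the segment. So the segment meets one of $O(h^{-1/2})$ fixed lines parallel to $e_l$ and spaced $\sqrt h/4$ apart. Also, $V_1(z)\le\sqrt2\,h\sqrt{H_{ll}(z)}$. Applying Lemma 3 to these lines proves the claim.

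We can therefore run a single round with $j=1$ and $Q=P_h$, replacing $Z$ at scale $h$ by $Ch^{-1/2}\log^2(1/\delta)$. Predict by minimizing $R_1$. Lemmas 2 and 4 give regret at most $Ch$ whenever $R_1(p)\le h^{3/2}/(C\log^2(1/\delta))$. Selecting the smallest such scale and using Jensen's inequality gives
$$\operatorname{Reg}(\hat p)\le C\big((\epsilon\log^2(1/\delta))^{2/3}+\delta\big).$$
Theorem 5 matches this exponent.

*Four or more classes.* For this part, regard label distributions as vectors in $\mathbb R^k$, and let $\rho=1/(2k)$. The forecaster either pays half the squared error or abstains at price $(1-1/k-\rho^2)/2$. Then
$$\underline L(p)=\tfrac12\big(1-1/k-\max\{|p-o|^2,\rho^2\}\big).$$
Draw a uniform unit vector $v$ from a fixed three-dimensional space of vectors with coordinate sum zero. For $s\le\rho$, let $p^\pm=o+(\rho\pm s)v$, and answer each bet optimally for $o+\rho v$.

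A bet with gradient $g$ in that space has regret at most $|g|s$ under $p^\pm$. Its regret is zero unless $g\ne0$ and $|b(o)+\rho\,g\cdot v|\le|g|s$. This event has probability at most $s/\rho$, because $g\cdot v/|g|$ is uniform on $[-1,1]$. Some $v$ therefore gives binary regret at most $Cs^2$ under both signs. By (4), one sign gives the estimator regret at least $\rho s/2$. Hence $\alpha_k(1)\le1/2$, and the first part gives equality. ∎

## 6 Discussion

Probing's single round is the case $k=2$ of a general law. The number of rounds needed for nearly linear regret on all bounded proper losses equals the dimension of the probability simplex. With one round fewer, no amount of parallel classification avoids a polynomial loss.

Peeling establishes this threshold, but we do not offer it as a practical algorithm. Its constants grow rapidly with $k$, and our bound on the number of cells is $C\delta^{-(k-1)}$. Two quantitative questions remain open: whether the logarithms in Theorem 1 can be removed, and the exact value of $\alpha_k(r)$ for $2\le r\le k-2$.

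## References

[1] A. Abdelkader and D. Mount (2018). Economical Delone sets for approximating convex bodies. In *Scandinavian Symposium and Workshops on Algorithm Theory*.

[2] H. Bao and A. Takatsu (2024). Proper losses regret at least 1/2-order. arXiv:2407.10417.

[3] I. Bárány and D. Larman (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35.

[4] A. Beygelzimer, H. Daumé III, J. Langford and P. Mineiro (2015). Learning reductions that really work. arXiv:1502.02704.

[5] A. Beygelzimer, J. Langford and P. Ravikumar (2009). Error-correcting tournaments. arXiv:0902.3176.

[6] S. Bubeck and R. Eldan (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.

[7] P. Hartman (1959). On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 9.

[8] A. Kalai and S. Vempala (2006). Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31.

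[9] J. Langford and A. Beygelzimer (2005). Sensitive error correcting output codes. In *Conference on Learning Theory*.

[10] J. Langford and B. Zadrozny (2005). Estimating class membership probabilities using classifier learners. In *Artificial Intelligence and Statistics*.

[11] Y. Nesterov and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

[12] R. Paes Leme and J. Schneider (2018). Contextual search via intrinsic volumes. In *Foundations of Computer Science*.

[13] M. Reid and R. Williamson (2011). Information, divergence and risk for binary experiments. *Journal of Machine Learning Research*, 12.

[14] L. Savage (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66.

[15] M. Schervish (1989). A general method for comparing probability assessors. *Annals of Statistics*, 17.

[16] R. Williamson, E. Vernet and M. Reid (2016). Composite multiclass losses. *Journal of Machine Learning Research*, 17.
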